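\documentclass[a4paper,12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{A polynomial gap for multiple coverings and packings by balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The least density of an $f$-fold covering of $\R^d$ by equal balls is
$f+o(f)$. We prove that for every $d\ge3$ there is an $\alpha_d>0$ such that
this density is at least $f+f^{\alpha_d}$ for large $f$. Likewise, $f$-fold
packings have density at most $f-f^{\alpha_d}$. No lattice structure is
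assumed. One may take $\alpha_d=\frac12-O(\frac{\ln d}{d})$, while
$\alpha_d\le\frac12-\frac1{2d}$ is necessary. Thus the square-root loss in
rounding fractional coverings is essentially unavoidable for high-dimensional
balls.

As an application, we obtain a polynomial lower bound for the discrepancy of
balls when both the radius and the sign of the error are prescribed.
\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

Let $X$ be a locally finite multiset in $\R^d$, whose elements we call
\emph{centres}. Let $N(x)$ be the number of centres in the closed unit ball
$B(x,1)$. The unit balls around the centres form an \emph{$f$-fold covering} if
$N\ge f$ everywhere, and an \emph{$f$-fold packing} if $N\le f$ almost
everywhere. The \emph{density} of the arrangement is the limit of the mean of
$N$ over large cubes (the lower limit for coverings, the upper limit for
packings). Let $\vartheta_f(d)$ be the infimum of the densities of $f$-fold
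coverings, and $\delta_f(d)$ the supremum of those of $f$-fold packings.

Trivially $\delta_f(d)\le f\le\vartheta_f(d)$, with equality if fractional
weights are allowed. So the two gaps measure the cost of integrality.
Nasz\'odi and Polyanskii \cite{NP}, improving on \cite{FNN}, studied this cost
for hypergraphs. They showed that if the maximum degree is bounded, then the
$f$-fold transversal number is within a factor $1+\eps$ of its fractional value
for an $f$ of order $\eps^{-2}$. They also obtained $f$-fold coverings of density
$O(\max\{d\ln d,f\})$ by translates of any convex body. For balls in a fixed
dimension, placing one random point in each cell of a fine grid on a torus
(Beck \cite{Be87}, see also \cite{Ma99}) gives
\begin{equation}\label{eq:upper}
\vartheta_f(d)-\delta_f(d)=O_d\big(f^{\frac12-\frac1{2d}}\sqrt{\ln f}\big).
\end{equation}

Much less is known in the other direction. G.~Fejes T\'oth \cite{FT76,FT79}
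gave non-trivial bounds for both gaps. In the plane, his covering bound is
$\frac\pi3\csc\frac{\pi}{3f}=f+O(1/f)$. Bolle \cite{Bo} obtained gaps of
polynomial size when $X$ is a lattice. For unrestricted arrangements we know of
no earlier lower bound by a positive power of $f$, in any dimension. Our main
result provides one.

\begin{thm}\label{thm:main}
For every $d\ge3$ there is an $\alpha_d>0$ such that, for all $f\ge f_0(d)$,
\[
\vartheta_f(d)\ge f+f^{\alpha_d}\qquad\text{and}\qquad
\delta_f(d)\le f-f^{\alpha_d}.
\]
\end{thm}

In high dimensions the exponent approaches that of \eqref{eq:upper}.

\begin{thm}\label{thm:high}
There is an absolute constant $C$ such that Theorem~\ref{thm:main} holds with
$\alpha_d\ge\frac12-C\frac{\ln d}{d}$.
\end{thm}

Consequently, for large fixed $d$ and $\eps\to0$, the multiplicity from which on
$\vartheta_f(d)\le(1+\eps)f$ holds is $\eps^{-2+O(\ln d/d)}$. The exponent $2$
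of \cite{NP} is therefore the correct limit even for balls. We do not determine
the best exponent in any single dimension, and our method does not apply to
$d=2$.

\subsection{An application to discrepancy}
The classical lower bounds for the discrepancy of balls \cite{Be87,Mo94} come
from $L^2$ estimates. They use more than one radius, and they do not specify
the sign of the error. Beck \cite{Be89} treated Schmidt's problem of
prescribing the sign, for discs of variable radius. For $d\ge3$ we can
prescribe both.

\begin{cor}
Let $d\ge3$, and let $X\subset\R^d$ have asymptotic density one. For every
$V\ge V_0(d)$, some ball of volume exactly $V$ contains at most
$V-\frac12V^{\alpha_d}$ points of $X$, and another contains at least
$V+\frac12V^{\alpha_d}$.
\end{cor}

\begin{proof}
The balls of volume $V$ centred at $X$ have density $V$. They form an $f$-fold
covering, where $f$ is the least number of points in a ball of volume $V$.
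Either $f\le V/2$, or Theorem~\ref{thm:main} gives
$V-f\ge\frac12V^{\alpha_d}$. For the second claim, apply the packing bound to
the largest number of points, if it is finite.
\end{proof}

Both proofs use test functions with vanishing moments, in the tradition of Roth
\cite{Ro54} and Hal\'asz \cite{Ha81}. Passing from points on many thin shells to
points on many thicker shells, and inducting on the scale, is in the spirit of
Guth, Solomon and Wang \cite{GSW}. Theorem~\ref{thm:main} is proved in
Section~\ref{sec:main}. The much shorter proof of Theorem~\ref{thm:high}, in
Section~\ref{sec:high}, needs only Subsections~\ref{ss:idea} and
\ref{ss:not}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{The idea}\label{ss:idea}
Put $g=|N-f|$. For a covering or a packing, $g=\pm(N-f)$ almost everywhere,
with a fixed sign. For any function $S$ and any positive measure,
\begin{equation}\label{eq:CS}
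\Big(\int gS\Big)^2\le\int g\cdot\int gS^2 .
\end{equation}
We take $S$ to be a sum of oscillating functions, each living near the boundary
of one ball. The jumps of $N$ make the left side large. The last integral is a
sum over triples of spheres, and a triple contributes little unless its three
normals are almost linearly dependent. For $d\ge3$, curvature makes this rare.
Hence $\int g$ must be large.

\subsection{Notation}\label{ss:not}
Fix $d\ge3$ and let $f$ be large. The constants $c,C$, and those implied by
$\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$. We write
$a\lessapprox b$ if $a\le f^{o(1)}b$, uniformly in the other parameters. A
number is \emph{dyadic} if it is an integer power of $2$. Set
\[
E=1+\int_{B(0,\ln f)}g .
\]
By averaging, we may choose the origin so that $E$ is at most $C\ln^df$ times one
plus the gap between the density and $f$. It thus suffices to bound $E$ from
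below, and we may assume $E\le\sqrt f$. Integrating $N$ shows that every ball of
radius $10$ inside $B(0,\ln f-1)$ contains $O(f)$ centres. It also shows that
there is an $X_0\subset X\cap B(0,2)$ of diameter at most $1$ with
$|X_0|\gtrsim f$.

Let $\mu(o,r)$ be the number of centres in $B(o,r)$, and put
\[
t_p(x)=|x-p|^2-1,\qquad \Sigma_p^r=\{x:|t_p(x)|\le r\}.
\]

\emph{For the rest of this section, suppose that Theorem~\ref{thm:main} fails.}
Then $E=f^{o(1)}$ along a sequence of arrangements with $f\to\infty$. Fix a
dyadic $r_*\asymp(E/f)^{1/3}$. A \emph{weight} is a function $w:X\to[0,1]$
supported in $B(0,\frac12\ln f)$. We identify sets with their indicator
weights, and write
\[
|w|=\sum_pw(p),\qquad m_r^w=\frac1{fr}\sum_pw(p)\one_{\Sigma_p^r}.
\]
If $w=1$ on all of $X\cap B(0,\frac12\ln f)$, we write $m_r$. Finally, $\beta_r$
is the rescaling to $B(0,r)$ of a fixed smooth radial probability density that
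is positive exactly on the open unit ball.

\subsection{Centres in balls and shells}

\begin{lem}\label{lem:apriori}
Let $|o|\le\frac23\ln f$, $r_*\le r\le1$ and $b\in\{1,2\}$. Then
\[
\mu(o,r)\lesssim fr^2,\qquad
\#\{p\in X:\big||p-o|-b\big|\le r\}\lesssim fr^{(5-d)/2}.
\]
If $d=3$ and $r\le r_*$, then $m_r(o)\lesssim1+|g*u_r(o)|/(fr)$, where $u_r$ is
supported in $B(0,3)$ and $|\widehat{u_r}(\xi)|\lesssim\min\{1,r|\xi|\}$.
\end{lem}

\begin{proof}
We may assume that $r$ is small. Let $F_p(t)$ be the proportion of the sphere
$\partial B(o,t)$ that lies in $B(p,1)$. With $h=|p-o|>0$ we have
$F_p(t)=\Phi(y(t))$, where $y(t)=(1-t^2-h^2)/(2th)$ and $\Phi$ is the
distribution function with density $c(1-y^2)_+^{(d-3)/2}$.

Let $1<t<4$. Then $y<0$, and $\Phi$ is convex on the negative axis because
$d\ge3$. Only $0<h\le5$ matters, and then $y''=(1-h^2)/(ht^3)\ge-5$. Hence
$F_p''\ge-C$ as a distribution.

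Suppose that for $n$ centres the slope of $F_p$ increases by at least $\gamma$
inside an interval $I$ of length $O(r)$, at distance $\gtrsim r$ from $1$ and
$4$. Let $\psi\ge\one_I$ be a smooth bump of width $\asymp r$ supported in
$(1,4)$. Since $\sum_pF_p$ is the spherical mean of $N$,
\begin{equation}\label{eq:convex}
n\gamma\le Cfr+\Big|\int\psi''\Big(\sum_pF_p-f\Big)\Big|\lesssim fr+E/r^2 .
\end{equation}
The right side is $O(fr)$ for $r\ge r_*$.

If $r\le h\le3r$, then $F_p(1+r/2)\gtrsim1$, and $F_p=0$ beyond $1+3r$. So we may
take $\gamma\asymp1/r$. Moving $o$ by $2r$ gives the first claim. If
$|h-b|\le r$, then $F_p(b+1-2r)\gtrsim r^{(d-1)/2}$, and $F_p=0$ beyond $b+1+r$.
So we may take $\gamma\asymp r^{(d-3)/2}$, which gives the second claim.

For $d=3$ and $b=1$, use the first inequality of \eqref{eq:convex} and put
$u_r(x)=\psi''(|x|)/(4\pi|x|^2)$. Its Fourier transform is
$\int\psi''(t)\frac{\sin t|\xi|}{t|\xi|}dt$. This is $O(1/(r|\xi|))$ directly,
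and $O(r|\xi|)$ after two integrations by parts.
\end{proof}

Put $W_r(h)=(h+r)^{-2}(|2-h|+r)^{(d-5)/2}\one[h\le3]$. For $r_*\le r\le1$, the
lemma and a dyadic decomposition give
\begin{equation}\label{eq:W}
m_r\lesssim r^{(3-d)/2},\qquad\sum_{q\in X}W_r(|o-q|)\lesssim f\ln f .
\end{equation}

\subsection{Two spheres}

\begin{lem}\label{lem:two}
Let $|b|\le r\le\frac1{10}$, let $p,q\in\R^d$ with $h=|p-q|>0$, and let
$|F|\le1$. Let $\gamma$ be the density of the image, under $t_p$, of $F$ times
the surface measure of $\{t_q=b\}$. On $[-r,r]$ we have
$|\gamma|\lesssim h^{-1}(|2-h|+r)^{(d-3)/2}$. If $h\ge10r$, then the oscillation
of $\gamma$ on $[-r,r]$ is $O((1+\Lip F)\,rW_r(h))$.
\end{lem}

\begin{proof}
On the sphere, $t_p=h^2+b+2h\sqrt{1+b}\,v$, where $v$ is the cosine of the angle
with $q-p$. Up to a constant factor, $\gamma$ equals
$h^{-1}(1-v^2)_+^{(d-3)/2}\bar F(v)$, where $\bar F$ is the mean of $F$ over a
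parallel. We have $|\bar F'|\lesssim(1-v^2)^{-1/2}\Lip F$, and $|t_p|\le r$
forces $v=-h/2+O(r/h)$. This gives the first bound.

If $10r\le h\le2-Cr$, then $1-v^2\asymp2-h$, and the second bound follows by
differentiation. If $|h-2|\le Cr$, it follows from the first. For larger $h$,
$\gamma$ vanishes on $[-r,r]$.
\end{proof}

In particular,
\begin{equation}\label{eq:vol}
\vol(\Sigma_p^r\cap\Sigma_q^r)\lesssim r^2(h+r)^{-1}(|2-h|+r)^{(d-3)/2}.
\end{equation}
Now let $r\le\sigma$ and $r_*\le\sigma\le\frac1{10}$. The function
$a=r^{-1}\one_{[-r,r]}-\sigma^{-1}\one_{[-\sigma,\sigma]}$ has integral zero. By
Lemma~\ref{lem:two}, $\int a(t_p)a(t_q)$ is always $O(1/(h+r))$, and it is
$O(\sigma W_\sigma(h))$ for $h\ge\sigma$. So \eqref{eq:W} yields
\begin{equation}\label{eq:var}
\|m_r^w-m_\sigma^w\|_2^2\lesssim\frac{|w|}f\,\sigma\ln f
+\frac1{f^2}\sum_{|p-q|\le\sigma}\frac{w(p)w(q)}{|p-q|+r}.
\end{equation}
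If $r_*\le r\le\sigma\le2r$, the right side is $O(r|w|\ln f/f)$. Multiply this
by the bound $m_r^w\le|w|/(fr)$, or by the one in \eqref{eq:W}, and sum over
dyadic scales. For $r_*\le r\le\sigma\le\frac1{10}$ we obtain
\begin{equation}\label{eq:L3}
\|m_r^w\|_3^3\lessapprox(|w|/f)^2,\qquad\text{and if }d\le4,\qquad
\|m_r^w-m_\sigma^w\|_3\lessapprox\sigma^{1/6}.
\end{equation}

The next lemma bounds the contribution of points on many thin shells in terms
of thicker shells.

\begin{lem}\label{lem:rich}
Let $A$ be a constant, and let $r'\le\theta_0$ be dyadic with
$10/f\le10r\le r'\le\frac1{10}$. Suppose that every ball of radius $r'$ has
$w$-weight $O(fr')$, and let $H\ge C(r'/r)\ln f$ with $C$ large enough. If $U'$
is the $(r'/\theta_0)$-neighbourhood of a set $U$, then
\[
\int_U(m_r^w)^2\one[m_r^w\ge H]\lesssim
\ln^2f\int_{U'}(m_{r'}^w)^2\one[m_{r'}^w\ge A]
+\frac{\ln f}{f^2}\sum_{r'<|p-q|\le\theta_0}\frac{w(p)w(q)}{|p-q|}.
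\]
\end{lem}

\begin{proof}
Put $n=fr\,m_r^w$ and $n'=fr'm_{r'}^w$. For dyadic $\theta\in(r',1]$, let
$n_{q,\theta}$ be the part of $n$ that comes from centres $p$ with
$\theta/2<|p-q|\le\theta$.

Suppose $m_r^w(x)\ge H$. Some set of diameter at most $1$ carries a constant
share of $n(x)$. For $q$ in this set, $B(q,r')$ carries at most half of that
share. So $n_{q,\theta}(x)\gtrsim n(x)/\ln f$ for some $\theta$. Hence
\[
n^2\one[m_r^w\ge H]\lesssim\ln f\sum_\theta\sum_q
w(q)\one_{\Sigma_q^r}\,n_{q,\theta}\,\one[n_{q,\theta}\ge Afr'].
\]
Bound the terms with $\theta\le\theta_0$ by \eqref{eq:vol}.

For $\theta>\theta_0$, cut $\Sigma_q^{r'/10}$ by cones with apex $q$ into cells
of diameter at most $r'/(5\theta)$ and volume $\asymp r'(r'/\theta)^{d-1}$.
Consider a centre $p$ counted by $n_{q,\theta}$ for which
$\Sigma_p^r\cap\Sigma_q^r$ meets a given cell. The function $t_p-t_q$ is affine,
with gradient of length at most $2\theta$, so the whole cell lies in
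$\Sigma_p^{r'}$. Also, $\Sigma_p^r$ cuts each sphere about $q$ inside
$\Sigma_q^r$ in a band of width $O(r/\theta)$. So $\Sigma_p^r\cap\Sigma_q^r$
occupies a proportion $O((r/r')^2)$ of the cell.

Thus a cell that contributes to the integral over $U$ lies in
$U'\cap\{n'\ge Afr'\}$, and
$\int_{\rm cell}\one_{\Sigma_q^r}n_{q,\theta}\lesssim(r/r')^2\int_{\rm cell}n'$.
Summing over cells, $q$ and $\theta$ finishes the proof.
\end{proof}

\subsection{Clusters}
We show that a typical centre has few very close neighbours. First we need a
cutoff. Fix a large constant $A$.

If $d=3$, put $\rho=r_*$ and $\chi=1$. If $d\ge4$, take a dyadic
$\rho\in[\sqrt{r_*},2\sqrt{r_*})$ and put
$\chi(x)=(1-\dist(x,\Omega)/\rho)_+$, where $\Omega=\{m_{10\rho}\le A/20\}$. By
Lemmas~\ref{lem:apriori} and \ref{lem:two}, $m_{10\rho}$ has mean $O(1)$ on
every sphere of radius close to $1$. In both cases, therefore:
\begin{itemize}
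\item $\chi=1$ on at least half of every such sphere;
\item $m_\rho\le A/2$ on the $\rho$-neighbourhood $\Omega'$ of the support of
$\chi$;
\item $r_*(1+\Lip\chi)\lesssim\rho$.
\end{itemize}

For dyadic $r\le\rho$ and $|p|\le\frac12\ln f$, define
\[
c_r(p)=\frac{\mu(p,r)}{fr},\quad
w_r(p)=\frac1{\max\{1,c_r(p),c_{2r}(p),\dots,c_\rho(p)\}},\quad
J_r(T)=\frac1f\sum_{|p|\le T}\sum_\theta w_\theta(p)c_\theta(p),
\]
where $\theta$ runs over the dyadic numbers in $[r,\rho]$. The weight $w_r$ is
non-decreasing in $r$. Every ball of radius $s\in[r,3]$ has $w_r$-weight
$O(fs)$: this holds by definition for $s\le\rho$, and by
Lemma~\ref{lem:apriori} otherwise. If $w_r(p)<1$, then
$w_\theta(p)c_\theta(p)=1$ for the $\theta$ attaining the maximum. Hence
\begin{equation}\label{eq:J}
\#\{|p|\le T:w_r(p)<1\}\le fJ_r(T),\qquad
\sum_{|p|\le T,\ |p-q|\le\rho}\frac{w_r(p)}{|p-q|+r}\lesssim f^2J_r(T).
\end{equation}
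For $w\le w_r$ supported in $B(0,T)$, \eqref{eq:var} now gives
\begin{equation}\label{eq:tailA}
\int_{\Omega'}(m_r^w)^2\one[m_r^w\ge A]\le4\|m_r^w-m_\rho^w\|_2^2
\lesssim\rho\ln^Cf+J_r(T).
\end{equation}
Set $P=2^{\lceil\sqrt{\ln f}\rceil}$ and $K=P\ln^2f$. Both are $f^{o(1)}$.

\begin{lem}\label{lem:cluster}
For $T\le\frac14\ln f$ and dyadic $r\in[1/f,\rho]$, we have
$J_r(T)\lessapprox\rho+1/(fr)$. If moreover $Pr\le r_*$, and $w\le w_r$ is
supported in $B(0,10)$, then
\begin{equation}\label{eq:tailK}
\int\chi\,m_{16r}\,m_{16r}^w\one[m_{16r}^w\ge K]\lessapprox\rho+\frac1{fr}.
\end{equation}
\end{lem}

\begin{proof}
Let $r'=Pr\le r_*$ and $T\le\frac13\ln f$, and let $w\le w_r$ be supported in
$B(0,T)$. Denote the integral in \eqref{eq:tailK} by $I$. Let $w'$ be $w_{r'}$
restricted to $B(0,T+3)$, and let $Z$ be the set of centres of this ball with
$w'<1$.

Wherever $m^w_{16r}>0$, we have $m_{16r}\le m_{16r}^{w'}+m_{16r}^Z$. By
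\eqref{eq:vol} and the bound on the $w_r$-weight of balls,
$\int m^Z_{16r}m^w_{16r}\lesssim|Z|\ln f/f$. The rest of $I$ is at most
$\int\chi(m_{16r}^{w'})^2\one[m_{16r}^{w'}\ge K]$. To this we apply
Lemma~\ref{lem:rich} with $\theta_0=\rho$ and $U$ the support of $\chi$, so that
$U'\subset\Omega'$. With \eqref{eq:J} and \eqref{eq:tailA}, we get
\begin{equation}\label{eq:I}
I\lesssim\ln^Cf\,\big(\rho+J_{r'}(T+3)\big).
\end{equation}

Now let $w$ be $w_r$ restricted to $B(0,T)$. Take a smooth $\phi$ with
$\one_{[-1/2,1/2]}\le\phi\le\one_{[-1,1]}$, and define the vector fields
\[
\Gamma=-\frac1f\nabla(N*\beta_r),\qquad
V_s(x)=\frac1{fs}\sum_pw(p)\phi(t_p/s)(x-p).
\]
By the divergence theorem, $\int\chi\langle\Gamma,V_{16r}-V_{r_*}\rangle$ is the
mean, over $v$ with density $\beta_r$, of
\[
\frac1{f^2}\sum_{p,q}w(p)\int_{\partial B(q+v,1)}\chi(x)
\Big(\frac{\phi(t_p/16r)}{16r}-\frac{\phi(t_p/r_*)}{r_*}\Big)
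\langle x-p,x-q-v\rangle .
\]
The bracket has integral zero as a function of $t_p$. By Lemma~\ref{lem:two} and
\eqref{eq:W}, the pairs with $|p-q-v|\ge10r_*$ contribute $O(\rho\ln^Cf)$.

For each $p$ there remain $O(fr_*^2)$ centres $q$. For these, the second term of
the bracket contributes $O(r_*\ln^Cf)$ in total. The first term gives a
non-negative integral, which is $\gtrsim1/r$ if $|p-q|\le r$. Consequently,
\[
\frac1f\sum_{|p|\le T}w_r(p)c_r(p)\lesssim\rho\ln^Cf
+\Big|\int\chi\langle\Gamma,V_{r_*}\rangle\Big|+\int\chi|\Gamma|\,m_{16r}^w .
\]
Since $|\dv(\chi V_{r_*})|\lesssim r_*^{-2}$, integration by parts bounds the
middle term by $CE/(fr_*^2)\asymp r_*$. On the support of $m^w_{16r}$ we have
$|\Gamma|\lesssim m_{16r}$ and $\int|\Gamma|\lesssim E/(fr)$. So the last term
is $O(KE/(fr)+I)$.

For $r_*/P\le r\le\rho$, Lemma~\ref{lem:apriori} gives $c_r\lesssim P\rho$
directly. Summing over scales and using \eqref{eq:I}, we find
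\[
J_r(T)\le\ln^Cf\,\Big(P\rho+\frac{PE}{fr}+J_{Pr}(T+3)\Big),
\]
where the last term is absent if $Pr>r_*$. This recursion ends after
$O(\sqrt{\ln f})$ steps, and $(\ln f)^{O(\sqrt{\ln f})}=f^{o(1)}$. The first
claim follows, and then \eqref{eq:I} gives the second.
\end{proof}

Fix a dyadic $r_0\asymp f^{-0.99}$, and let $X_1$ be the set of centres in
$B(0,10)$ with $w_{r_0}=1$. By \eqref{eq:J} and Lemmas~\ref{lem:apriori} and
\ref{lem:cluster}, for $\theta\le1$,
\begin{equation}\label{eq:X1}
|(X\cap B(0,10))\setminus X_1|\lessapprox f^{0.99},\qquad
\sum_{p\in X_1,\ |p-q|\le\theta}\frac1{|p-q|+r_0}\lessapprox f^2(\theta+f^{-0.01}).
\end{equation}

\subsection{Three spheres}
The \emph{defect} $e$ of a triangle is one minus the square of its
circumradius. If three unit spheres with non-collinear centres have dependent
normals at a common point, then the centres have defect zero. Let
$f^3\nu(\ell)$ be the number of non-collinear triples in $X_1$ with
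$|e|\le\ell$.

\begin{lem}\label{lem:defect}
For $1/f\le\ell\le1$, we have $\ell^{(d-4)/2}\nu(\ell)\lessapprox\ell^{1/200}$.
\end{lem}

\begin{proof}
This is trivial for $d\ge5$. Let $\ell$ be small and dyadic, with $\ell\ge r_*$
if $d=4$ and $\ell\ge r_0$ if $d=3$. We shall prove
\begin{equation}\label{eq:nu}
\ell^{(d-4)/2}\nu(\ell/10)\lessapprox\ell^{1/30}+1/(f\ell).
\end{equation}
The right side is $O(\ell^{1/99})$. Smaller values of $\ell$ are then covered by
the monotonicity of $\nu$. Indeed, $r_*^{1/30}\lessapprox f^{-1/90}$ when $d=4$,
and $f^{1/2}r_0^{1/2+1/99}\asymp f^{-1/200}$ when $d=3$.

Put $\sigma=\ell^{1/10}$. Let $\bar n$ be the mean of $m_s^{X_1}$ over
$s\in[\sigma/2,\sigma]$, and set
\[
n_z(x)=\frac1{f\ell}\#\{p\in X_1:|t_p(x)+z|\le\ell\},\qquad\Psi(z)=\int n_z^3 .
\]

\emph{Step 1.} We claim that $\Psi(0)\lessapprox1$ and
\begin{equation}\label{eq:step1}
\int(n_0+2\bar n)(n_0-\bar n)^2\lessapprox\sigma^{1/3}+1/(f\ell).
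\end{equation}
For $\ell\ge r_*$, this follows from \eqref{eq:L3} and H\"older's inequality. So
let $d=3$ and $\ell<r_*$. We first show that, for dyadic $r\in[r_0,r_*]$,
\begin{equation}\label{eq:sharp}
\int(m_r^{X_1})^2\one[m_r^{X_1}\ge A]\lessapprox1/(fr).
\end{equation}
For $r\le r_*^2$, this follows from \eqref{eq:tailA} and
Lemma~\ref{lem:cluster}.

For larger $r$, put $G(r,T)=\int_{B(0,T)}m_r^2\one[m_r\ge A]$. By \eqref{eq:W},
it vanishes if $r\ge r_*$. Otherwise, multiply $g$ by a Lipschitz cutoff that
equals $1$ on $B(0,T+3)$. The last part of Lemma~\ref{lem:apriori}, Plancherel's
theorem and the bound $g\lesssim f$ give
\[
(fr)^2G(r,T)\lesssim r^2fE+\sup_{|v|\le r/3}\int_{B(0,T+5)}|g(x+v)-g(x)|^2dx .
\]
The difference $|g(x+v)-g(x)|$ is at most $fr\,m_r(x)$, and its integral is at
most $2E$. Split the domain according to whether $m_r<K$. As
$\mu(o,r')\lesssim fr'$ for $r_*^2\le r'\le1$, Lemma~\ref{lem:rich} applies with
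$\theta_0=r'=Pr$. It yields
\[
G(r,T)\lesssim KE/(fr)+\ln^2f\cdot G(Pr,T+6).
\]
Iterating $O(\sqrt{\ln f})$ times proves \eqref{eq:sharp}.

By \eqref{eq:W}, $n_0\lesssim r_*/\ell$. For $K\le H\lesssim r_*/\ell$, apply
Lemma~\ref{lem:rich} with $\theta_0=r'\asymp H\ell/\ln f$, and then
\eqref{eq:sharp}. This gives
$\int n_0^3\one[H\le n_0<2H]\lessapprox1/(f\ell)$, and hence
$\int n_0^3\one[n_0\ge K]\lessapprox1/(f\ell)$. Moreover $\bar n\lesssim1$, and
$\|n_0-\bar n\|_2^2\lessapprox\sigma+1/(f\ell)$ by \eqref{eq:var}, \eqref{eq:J}
and Lemmas~\ref{lem:apriori} and \ref{lem:cluster}. The claim follows.

\emph{Step 2.} Apply the identity $a^3=b^3+3b^2(a-b)+(a+2b)(a-b)^2$ with
$b=\bar n$, once for $a=n_0$ and once for $a=n_z$. This gives
\[
\Psi(0)-\Psi(z)\le3\int\bar n^2(n_0-n_z)+\int(n_0+2\bar n)(n_0-\bar n)^2 .
\]
We have $\bar n\lesssim\sigma^{-1}$ and $\Lip\bar n\lesssim\sigma^{-2}$. In polar
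coordinates about each centre, the first integral is seen to be
$O(z\sigma^{-3})$. Therefore
\begin{equation}\label{eq:step2}
\Psi(0)-\Psi(z)\lessapprox\ell^{1/30}+1/(f\ell)\qquad(0\le z\le\sqrt\ell).
\end{equation}

\emph{Step 3.} For each triple $(p_1,p_2,p_3)\in X_1^3$, choose a $2$-plane $\Pi$
containing it. Write $x=(x',y)$ with $x'\in\Pi$ and $y\in\R^{d-2}$, so that
$t_{p_i}(x)=t_{p_i}(x')+|y|^2$. Put
\[
\Theta(u)=(f\ell)^{-3}\sum_{\rm triples}
\operatorname{area}\{x'\in\Pi:|t_{p_i}(x')+u|\le\ell,\ i=1,2,3\}.
\]
Then $\Psi(z)=c\int_z^\infty\Theta(u)(u-z)^{(d-4)/2}du$. If $|e|\le\ell/10$ and
$0\le u\le\ell/10$, the set above contains the disc of radius $\ell/10$ about
the circumcentre. So
\[
\ell^{(d-4)/2}\nu(\ell/10)\lesssim c\int_0^\ell\Theta(u)u^{(d-4)/2}du .
\]
If $d=4$, the right side equals $\Psi(0)-\Psi(\ell)$.

If $d=3$, let $\zeta=\ell(1+\xi^2)$, where $\xi$ is a standard Cauchy variable.
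The formula
$\frac1\pi\int_{-a}^a\frac{d\xi}{(1+\xi^2)\sqrt{a^2-\xi^2}}=(1+a^2)^{-1/2}$ gives
\[
\Ex\big[(u-\zeta)^{-1/2}\one[u>\zeta]\big]=u^{-1/2}\one[u>\ell].
\]
So the right side equals $\Psi(0)-\Ex\Psi(\zeta)$. Here $\zeta>\sqrt\ell$ has
probability $O(\ell^{1/4})$, and $\Psi(0)\lessapprox1$. In both cases
\eqref{eq:step2} gives \eqref{eq:nu}.
\end{proof}

For a triple of centres, put $D(x)=|(x-p_1)\wedge(x-p_2)\wedge(x-p_3)|$. Suppose
that the triangle has area $\Delta>0$, and use the coordinates of Step~3. Then
$D=2\Delta|y|$. The differences of the values $t_i=t_{p_i}(x)$ are affine
coordinates for $x'$. They vanish at the circumcentre and have Jacobian
$8\Delta$. As the circumradius is $O(1/\Delta)$,
\begin{equation}\label{eq:y}
|y|^2=e+O\big(\Delta^{-2}\max|t_i|\big)\qquad(\max|t_i|\le1).
\end{equation}
The image of Lebesgue measure under $(t_1,t_2,t_3)$ has density
$c\Delta^{-1}|y|^{d-4}$ on its range.

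\begin{lem}\label{lem:coplanar}
There is a $\kappa=\kappa(d)\in(0,1)$ such that, for $1/f\le r\le\eps\le c$,
\[
\sum\vol\{x\in\Sigma^r_{p_1}\cap\Sigma^r_{p_2}\cap\Sigma^r_{p_3}:D(x)\le\eps\}
\lessapprox(fr)^3\eps^\kappa .
\]
The sum is over the triples in $X_1$ with mutual distances at least
$\eps^\kappa$.
\end{lem}

\begin{proof}
Put $\theta=\eps^\kappa$. A contributing triple lies within $r$ of a unit
sphere, and $r$ is much smaller than $\theta^3$. Hence $\Delta\gtrsim\theta^3$,
and \eqref{eq:y} gives $|e|\lesssim\eps\theta^{-6}$.

The point $x'$ ranges over an area $O(r^2/\Delta)$. For fixed $x'$, the value
$|y|^2$ ranges over an interval of length at most $2r$. By \eqref{eq:y}, the
volume is therefore $O(\theta^{-C}r^3(|e|+r)^{(d-4)/2})$. By
Lemma~\ref{lem:defect}, the sum is $\lessapprox\theta^{-C}(fr)^3\eps^{1/200}$.
Now take $\kappa$ small.
\end{proof}

We can now fix the remaining parameters. Put $\eps_1=f^{-1/100}$ and
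\[
\Lambda\asymp f^{\kappa/1000},\quad M\asymp\Lambda^{\kappa/20},\quad
\delta=M/f,\quad R=\Lambda\delta,\quad L=fR,\quad
\theta_1=\Lambda^{-0.6},\quad\alpha=\Lambda^{-0.3},
\]
with $\delta$ and $R$ dyadic. Note that $L=M\Lambda\lesssim\Lambda^{1.05}$,
$R\le r_0$, and $\eps_1\le\eps_1^\kappa\asymp\Lambda^{-10}$.

Let $\mathcal R(x)$ be the number of triples $(p_1,p_2,q)\in X_1^3$ for which
$h=|p_1-p_2|\le1$ and
\[
|t_{p_1}(x)|,|t_{p_2}(x)|\le2\delta,\qquad|t_q(x)|\le C\delta/h,\qquad
\eps_1/2\le D(x)\le C\alpha h .
\]

\begin{lem}\label{lem:R}
We have $\int\mathcal R\lessapprox M$.
\end{lem}

\begin{proof}
In this proof all shells are $\Sigma^{r_*}_p$, and $m=m_{r_*}^{X_1}$. For
$r_*\le\theta\le1$, partition $X_1$ into parts $\tau$ by a grid of side $\theta$,
and put $Z_\theta=\sum_\tau(m_{r_*}^\tau)^2$. The number of pairs at distance at
most $\theta$ whose shells contain $x$ is $O((fr_*)^2Z_\theta(x))$.

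Since $|\tau|\lesssim f\theta^2$, \eqref{eq:L3} gives
$\sum_\tau\|m_{r_*}^\tau\|_3^3\lessapprox\theta^2$ and $\|m\|_3\lessapprox1$.
Also $Z_\theta^2\le m\sum_\tau(m_{r_*}^\tau)^3$. By H\"older's inequality, for
every function $b\ge0$,
\begin{equation}\label{eq:Z}
\int Z_\theta b\lessapprox\theta\|b\|_3 .
\end{equation}

Among the centres of $X_1$ whose shells contain $x$, let $fr_*b(x)$ be the
largest number that lie within $C'\alpha$ of one $2$-plane through $x$. Any
three of these have $D(x)\le\eps$ with $\eps\asymp\alpha$. Use
Lemma~\ref{lem:coplanar} for the triples with mutual distances at least
$\eps^\kappa$. For the others, use \eqref{eq:Z} with $m$ in place of $b$. This
gives $\|b\|_3^3\lessapprox\alpha^\kappa$.

Consider a triple counted by $\mathcal R$ at some point. There $\Delta$, $|y|$
and $h$ are all $\gtrsim\eps_1$. By \eqref{eq:y}, $|y|$ and $D$ are constant up
to a factor $2$ as $(t_1,t_2,t_3)$ runs through $[-r_*,r_*]^3$. So the set where
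the triple is counted has at most $C\delta^3/(hr_*^3)$ times the volume of the
intersection of its three shells. At each point $x$ of this intersection, $q$
is at distance $\asymp D(x)/h\lesssim\alpha$ from the plane through $x,p_1,p_2$.
Summing over dyadic $\theta\asymp h$, we obtain
\[
\int\mathcal R\lesssim M^3\sum_\theta\theta^{-1}\int Z_\theta b
\lessapprox M^3\alpha^{\kappa/3}\asymp M.\qedhere
\]
\end{proof}

\subsection{Choosing a window}
Call two centres \emph{twins} if their distance is at most $r_0$. By
\eqref{eq:J} and Lemma~\ref{lem:cluster}, all but $o(f)$ points of $X_0$ have
$w_\delta=1$, and so lie in $X_1$. By \eqref{eq:X1},
$\sum_{p\in X_1}\mu(p,r_0)\lessapprox f$. Hence there is an $X'\subset X_0$ with
$|X'|\gtrapprox f$ such that no two points of $X'$ are twins, and each has
$w_\delta=1$ and $\lessapprox1$ twins in $X$.

We claim that some $x_0\in B(0,4)$ has the following properties, where
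$Y=\{p\in X:|t_p(x_0)|\le3R\}$.
\begin{itemize}
\item[(a)] $\chi(x_0)=1$, and $\gtrapprox L$ points $p\in X'$ satisfy
$|t_p(x_0)|\le R$.
\item[(b)] $Y\subset X_1$, and no distance in $Y$ lies in $(r_0,\eps_1^\kappa]$.
Any three points of $Y$, no two of them twins, have $D(x_0)\ge\eps_1$.
\item[(c)] $|Y|\lessapprox L$. The means over $B(x_0,2R)$ of $g$, of
$\mathcal R/M$, and of $|g-g*\beta_r|\,m_{16r}^{X'}$ for each dyadic
$r\in[\delta,R]$ are $\lessapprox1$.
\item[(d)] Let $s=C\theta_1R$. Count the pairs $p,q\in X_1$ with
$x\in\Sigma_p^s\cap\Sigma_q^s$ and with $r_0<|p-q|\le C\theta_1$ or
$\big||p-q|-2\big|\le C\theta_1^2$. The mean of this count over $B(x_0,2R)$ is
$\lessapprox L^2\theta_1^3$.
\end{itemize}

Indeed, $\int_{\{\chi=1\}}m_R^{X'}\gtrapprox1$. Also
$\int(m_R^{X'})^2\lesssim\ln f$ by \eqref{eq:vol}, because $w_\delta=1$ on $X'$.
By the Cauchy--Schwarz inequality, (a) holds on a set of volume $\gtrapprox1$.
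By \eqref{eq:vol}, \eqref{eq:X1} and Lemma~\ref{lem:coplanar}, (b) fails on a
set of volume $\lessapprox L^3\Lambda^{-10}\lesssim\Lambda^{-6}$.

If $\chi(x_0)=1$, then $\chi\ge\frac12$ on $B(x_0,2R)$. By Markov's inequality,
it is thus enough to verify the bounds in (c) and (d) for the integrals against
$\chi$ over $B(0,5)$. For $|Y|$ and $g$ they are clear, and for $\mathcal R$ we
have Lemma~\ref{lem:R}. The function $|g-g*\beta_r|$ has integral at most $2E$
and is $O(fr\,m_{16r})$. So the last bound in (c) follows from \eqref{eq:tailK},
after splitting at $m_{16r}^{X'}=K$. Finally, by \eqref{eq:vol}, the two kinds
of pairs in (d) contribute $\lessapprox(fs)^2\theta_1$ and
$O((fs)^2\theta_1^2)$, in view of \eqref{eq:X1} and Lemma~\ref{lem:apriori}
respectively.

\subsection{The test function}
Let $Q=B(x_0,R)$, and let $\Ex$ denote integration against
$\omega(x)=\beta_R(x-x_0)$.

We first replace spheres by hyperplanes. By (b), being twins is an equivalence
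relation on $Y$. For $q\in Y$, let $q^*$ be a fixed representative of its class,
and put
\[
u_q=x_0-q^*,\qquad\lambda_q(x)=t_q(x_0)+2\langle u_q,x-x_0\rangle .
\]
On $B(x_0,2R)$ we have $|\lambda_q-t_q|\lesssim r_0R=o(\delta)$. Only the unit
spheres about points of $Y$ meet $Q$. So there is a constant $c_0$ such that
\begin{equation}\label{eq:flat}
\tilde N=c_0+\sum_{q\in Y}\one[\lambda_q\le0]\qquad\text{satisfies}\qquad
\Ex|N-f-\tilde N|\lessapprox Lr_0 .
\end{equation}
By (c), $|c_0|\lessapprox L$.

Call a pair of non-twins $p,q\in Y$ \emph{bad} if $|u_p\wedge u_q|\le\theta_1$
and the slabs $\{|\lambda_p|\le\delta\}$ and $\{|\lambda_q|\le\delta\}$ meet in
$Q$. For such a pair, $\lambda_q=\pm\lambda_p+O(\theta_1R)$ on $B(x_0,2R)$. It
therefore contributes $\gtrsim\theta_1$ to the mean in (d). So there are
$\lessapprox L^2\theta_1^2\lesssim L\Lambda^{-0.15}$ bad pairs. Remove their
members from the points provided by (a), and call the remaining set $Y'$. Then
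$|Y'|\gtrapprox L$.

Let $p\in Y'$. Each twin $q\in Y$ of $p$, including $p$ itself, has
$\lambda_q=\lambda_p-\delta z_q$ for a number $z_q$. Some interval in
$(\frac12,1)$ of length $\gtrapprox1$ contains none of these numbers. Take a
fixed non-negative bump supported in $(-\frac12,\frac12)$ with value $1$ at $0$.
Subtract from it a smooth function, supported in that interval, with the same
moments of order less than $1000$. We obtain a function $\phi_p$ for which these
moments vanish, and
\[
\phi_p(0)=1,\qquad\phi_p(z_q)\ge0,\qquad\|\phi_p\|_{C^1}\lessapprox1 .
\]
Define
\[
s_p=\phi_p'(\lambda_p/\delta),\qquad S=\sum_{p\in Y'}s_p .
\]
Suppose that a function $F$ with $|F|\lessapprox1$ is constant in the direction
of a unit vector $v$, and that $|\langle v,u_p\rangle|\gtrsim\Lambda^{-0.9}$. On
each line parallel to $v$, the function $s_p$ lives on an interval of length
$O(R\Lambda^{-0.1})$. Subtracting the Taylor polynomial of $\omega$ there gives
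\begin{equation}\label{eq:osc}
|\Ex Fs_p|\lessapprox\Lambda^{-100}.
\end{equation}
We call such terms \emph{negligible}. There will be $\lessapprox L^3$ of them.
By \eqref{eq:flat}, replacing $N-f$ by $\tilde N$ below costs
$\lessapprox L^3r_0\le1$ in total.

\emph{The linear term.} The constant $c_0$ is harmless by \eqref{eq:osc}. Let
$q\in Y$ not be a twin of $p$. Then either $\one[\lambda_q\le0]$ is constant on
$Q\cap\{|\lambda_p|\le\delta\}$, or $|u_p\wedge u_q|>\theta_1$. In both cases
$\Ex s_p\one[\lambda_q\le0]$ is negligible.

Let $\gamma$ be the density of $\lambda_p$ under $\omega$. Then
$\gamma(0)\asymp1/R$ and $|\gamma'|\lesssim R^{-2}$. For a twin $q$ we get
\[
\Ex s_p\one[\lambda_q\le0]=\delta\gamma(0)\phi_p(z_q)+O(f^{o(1)}\Lambda^{-2}).
\]
Hence $\Ex\tilde Ns_p\gtrsim1/\Lambda$, and
\begin{equation}\label{eq:lin}
|\Ex gS|\gtrapprox L/\Lambda=M .
\end{equation}

\emph{The diagonal terms.} On $Q$ we have
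$\sum_ps_p^2\lessapprox Mm_{2\delta}^{X'}$. Put
$F_\delta=\omega\,m_{2\delta}^{X'}$, and $F_{2r}=F_r*\beta_r$ for dyadic
$r\in[\delta,R)$. Each $F_r$ is supported in $B(x_0,2R)$ and is
$O(R^{-d}m_{16r}^{X'\cap Y})$. In particular, $F_R\lessapprox R^{-d}$. By (c),
\[
\Ex g\,m_{2\delta}^{X'}=\int gF_R+\sum_r\int(g-g*\beta_r)F_r\lessapprox1 .
\]
So the diagonal terms contribute $\lessapprox M$ to $\Ex gS^2$.

\emph{The off-diagonal terms.} Let $p_1,p_2\in Y'$ be distinct, and abbreviate
the subscripts $p_1,p_2$ to $1,2$. We may assume that $s_1s_2$ does not vanish
identically on $Q$. Then $h=|p_1-p_2|\asymp|u_1\wedge u_2|>\theta_1$, and
$\Ex s_1s_2$ is negligible. For $q\in Y$, consider
$\Ex s_1s_2\one[\lambda_q\le0]$. There are three cases.

If $q$ is a twin of $p_1$, then $s_1\one[\lambda_q\le0]$ is a function of
$\lambda_1$, and the term is negligible. The same holds for twins of $p_2$.

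If $u_q$ is at distance at least $\alpha$ from the span of $u_1,u_2$, then $u_1$
is at distance $\gtrsim\alpha\theta_1=\Lambda^{-0.9}$ from the span of
$u_2,u_q$. Again the term is negligible.

In the remaining case, write $\lambda_q=a_1\lambda_1+a_2\lambda_2+\lambda'$,
where $|a_i|\lesssim1/h$ and $\nabla\lambda'$ is orthogonal to $u_1$ and $u_2$.
The term $\Ex s_1s_2\one[\lambda'\le0]$ is negligible: take $v\perp u_2$ in the
span of $u_1,u_2$. On the support of $s_1s_2$, the indicators of $\lambda'\le0$
and $\lambda_q\le0$ differ only where $|\lambda_q|\lesssim\delta/h$. By (b), at
such a point of $Q$ the triple $(p_1,p_2,q)$ is counted by $\mathcal R$.

Thus the off-diagonal terms contribute
$\lessapprox1+\Ex\mathcal R\lessapprox M$, and altogether
$\Ex gS^2\lessapprox M$. Since $\Ex g\lessapprox1$, \eqref{eq:CS} and
\eqref{eq:lin} give $M^2\lessapprox M$. But $M$ has the order of a fixed
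positive power of $f$. This contradiction proves Theorem~\ref{thm:main}.\qed

\section{High dimensions -- Proof of Theorem~\ref{thm:high}}\label{sec:high}

We keep $g$, $E\le\sqrt f$, $X_0$, $\mu$, $t_p$ and $\Sigma_p^r$ from
Subsections~\ref{ss:idea} and \ref{ss:not}. All other letters are free again. By
Theorem~\ref{thm:main} we may assume $d\ge20$. Put
\[
k=\lfloor(d-5)/4\rfloor,\qquad a=2k+1\ge d/3,\qquad K=f^{3/a}.
\]
Fix a smooth probability density $G$ supported in $(-1,1)$, and let
$\phi=(-1)^kG^{(2k)}$. For $0<\delta\le1/K$ and $y\in\R^d$, define
\[
s_y(x)=\delta\dv\big(\phi(t_y/\delta)(x-y)\big)
=2(1+t_y)\phi'(t_y/\delta)+d\,\delta\,\phi(t_y/\delta).
\]
This function is bounded, is supported in $\Sigma_y^\delta$, and has integral
zero. As a function of $t_y$, it is orthogonal to the polynomials of degree less
than $2k$.

\begin{lem}\label{lem:jump}
For each $p\in X_0$ there is a point $y=y(p)$ with $|y-p|\lesssim\delta$ and
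$\int(N-f)s_y\gtrsim\delta\mu(p,\delta)$. In particular,
$\mu(p,1/K)\lesssim EK$.
\end{lem}

\begin{proof}
Let $h=|q-y|$. By the divergence theorem, $\int_{B(q,1)}s_y=c\,\delta\eta(h)$,
where
\[
\eta(h)=\int\phi\Big(\frac{2hv+h^2}\delta\Big)F_h(v)\,dv,\qquad
F_h(v)=(1+hv)(1-v^2)_+^{(d-3)/2}.
\]
The function $\eta$ is bounded, and it vanishes for $h>3$. Integrating by parts
$2k$ times gives
\[
\eta(h)=\Big(\frac\delta{2h}\Big)^{2k}
\int G\Big(\frac{2hv+h^2}\delta\Big)(-1)^kF_h^{(2k)}(v)\,dv .
\]
So $|\eta(h)|\lesssim(\delta/h)^a$. Since $(-1)^kF_0^{(2k)}(0)>0$, there are
constants $C_0,c_0$ such that $\eta(h)\gtrsim(\delta/h)^a$ for
$C_0\delta\le h\le c_0$. Thus, for all $h$,
\[
\eta(h)\ge c(1+h/\delta)^{-a}-C\one[h\le C_0\delta]-C\delta^a .
\]

Average over $y\in B(p,C_1\delta)$. If $|q-p|\le(C_0+C_1)\delta$, the mean of
$\eta$ is at least
\[
c(1+C_0+2C_1)^{-a}-C(C_0/C_1)^d-C\delta^a .
\]
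As $a<d$, this is $\gtrsim1$ for a large constant $C_1$. For every other $q$, the
mean is at least $-C\delta^a\ge-Cf^{-3}$. Only $O(f)$ centres matter, so the
first claim follows. The second is the case $\delta=1/K$, since the integral is
$O(E)$.
\end{proof}

\begin{lem}\label{lem:rot}
Let $F=O(1)$ be invariant under rotations about a line, and let $h\le5$ be the
distance from $y$ to this line. Then $|\int Fs_y|\lesssim(\delta/h)^a$.
\end{lem}

\begin{proof}
Consider an orbit of radius $\varrho$. On it, $t_y$ equals a constant minus
$2\varrho hv$, where $v$ has density $c(1-v^2)_+^{(d-4)/2}$. This density has
$2k$ continuous derivatives. By Taylor's formula and the vanishing moments, the
mean of $s_y$ on the orbit is $O((\delta/\varrho h)^a)$. The orbits that meet
$\Sigma_y^\delta$ fill a bounded region. On it $\varrho^{-a}$ is integrable,
because $a<d-1$.
\end{proof}

\begin{lem}\label{lem:sep}
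Let $\theta=K^3\delta\le1$. Suppose that $Y\subset X_0$ has mutual distances
greater than $\theta$, and that $\mu(p,\delta)\ge m$ for all $p\in Y$. Then
$E^2\gtrsim\delta^3m^2|Y|$.
\end{lem}

\begin{proof}
Let $S=\sum_{p\in Y}s_{y(p)}$. Lemma~\ref{lem:jump} gives
$|\int gS|\gtrsim\delta m|Y|$. By \eqref{eq:CS} on $B(0,4)$, it suffices to show
that $\int gS^2\lesssim|Y|E/\delta$. The diagonal terms contribute $O(|Y|E)$.

Let $y,y'$ be two distinct points among the $y(p)$, so that
$\theta/2\le|y-y'|\le1.1$. Lemma~\ref{lem:rot}, applied to a line through $y$
orthogonal to $y-y'$, gives $\int s_ys_{y'}=O(K^{-a})=O(f^{-3})$. For a centre
$q$, we also have $\int_{B(q,1)}s_ys_{y'}=O(f^{-3})$ in each of the following
cases.
\begin{itemize}
\item The sphere $\partial B(q,1)$ misses $\Sigma_y^\delta\cap\Sigma_{y'}^\delta$.
This set is connected, so the integral is $0$ or $\int s_ys_{y'}$.
\item The point $y'$ is at distance at least $K\delta$ from some line containing
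$y$ and $q$. Here we apply Lemma~\ref{lem:rot} to $F=s_y\one_{B(q,1)}$.
\item The previous case holds with $y$ and $y'$ interchanged.
\end{itemize}
All these terms together contribute $O(1)$. Each remaining triple $(y,y',q)$
contributes $O(1)$, and we now count these triples.

For such a triple, take $x\in\Sigma_y^\delta\cap\Sigma_{y'}^\delta$ with
$t_q(x)=0$. Put $b=|y-q|>0$, and let $z=q+u(y-q)/b$ be the point of the line
$qy$ nearest to $y'$. Then
\[
|u-b|\ge\theta/3,\qquad u\big(u-b+t_y(x)/b\big)=t_z(x)=O(K\delta).
\]
So either $b\le6\delta/\theta$ or $|u|\lesssim K\delta/\theta$. In both cases $q$
is within $O(K^{-2})$ of $y$ or of $y'$. By symmetry, say it is $y$.

Given $y$, there are $O(EK)$ choices of $q$, by Lemma~\ref{lem:jump}. Given $y$
and $q$, the point $y'$ is within $K\delta$ of a fixed line, which leaves
$O(1/\theta)$ choices. So the number of triples is
$O(|Y|EK/\theta)=O(|Y|E/\delta)$.
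\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $J=\lceil\log_2d\rceil$, and put $\delta_j=K^{-3j}$ for $0\le j\le J$. By the
pigeonhole principle, there are $X'\subset X_0$ with $|X'|\gtrapprox f$ and
numbers $1\le m_j\lesssim f$ such that $m_j\le\mu(p,\delta_j)<2m_j$ for all
$p\in X'$ and all $j$.

For $1\le j\le J$, take a maximal subset of $X'$ with mutual distances greater
than $\delta_{j-1}$. It has at least $|X'|/(2m_{j-1})$ points, so
Lemma~\ref{lem:sep} gives
\[
E^2\gtrapprox\delta_J^3\,f\,m_j^2/m_{j-1}.
\]
On the other hand,
\[
\prod_{j=1}^J\Big(\frac{m_j^2}{m_{j-1}}\Big)^{2^{j-1}}
=\frac{m_J^{2^J}}{m_0}\gtrsim\frac1f .
\]
Hence $m_j^2/m_{j-1}\gtrsim f^{-1/(2^J-1)}$ for some $j$. As
$\delta_J^3=f^{-27J/a}$, we conclude that
\[
E^2\gtrapprox f^{\,1-\frac{81J}d-\frac1{d-1}},
\]
and the theorem follows.
\end{proof}

\begin{thebibliography}{GSW19}

\bibitem[Be87]{Be87} J.~Beck, \emph{Irregularities of distribution. I},
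Acta Math. \textbf{159} (1987), 1--49.

\bibitem[Be89]{Be89} J.~Beck, \emph{On a problem of W.~M.~Schmidt concerning
one-sided irregularities of point distributions}, Math. Ann. \textbf{285}
(1989), 29--55.

\bibitem[Bo79]{Bo} U.~Bolle, \emph{Dichteabsch\"atzungen f\"ur mehrfache
gitterf\"ormige Kugelanordnungen im $\R^m$}, I and II, Studia Sci. Math.
Hungar. \textbf{14} (1979) and \textbf{17} (1982).

\bibitem[FT76]{FT76} G.~Fejes T\'oth, \emph{Multiple packing and covering of the
plane with circles}, Acta Math. Acad. Sci. Hungar. \textbf{27} (1976), 135--140.

\bibitem[FT79]{FT79} G.~Fejes T\'oth, \emph{Multiple packing and covering of
spheres}, Acta Math. Acad. Sci. Hungar. \textbf{34} (1979), 165--176.

\bibitem[FNN16]{FNN} N.~Frankl, J.~Nagy and M.~Nasz\'odi, \emph{Coverings:
variations on a result of Rogers and on the Epsilon-net theorem of Haussler and
Welzl}, arXiv:1607.02888.

\bibitem[GSW19]{GSW} L.~Guth, N.~Solomon and H.~Wang, \emph{Incidence estimates
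for well spaced tubes}, Geom. Funct. Anal. \textbf{29} (2019), 1844--1863.

\bibitem[Ha81]{Ha81} G.~Hal\'asz, \emph{On Roth's method in the theory of
irregularities of point distributions}, Recent Progress in Analytic Number
Theory, vol.~2, Academic Press, 1981, 79--94.

\bibitem[Ma99]{Ma99} J.~Matou\v sek, \emph{Geometric Discrepancy}, Springer,
1999.

\bibitem[Mo94]{Mo94} H.~L.~Montgomery, \emph{Ten Lectures on the Interface
between Analytic Number Theory and Harmonic Analysis}, Amer. Math. Soc., 1994.

\bibitem[NP16]{NP} M.~Nasz\'odi and A.~Polyanskii, \emph{Approximating set
multi-covers}, arXiv:1608.01292.

\bibitem[Ro54]{Ro54} K.~F.~Roth, \emph{On irregularities of distribution},
Mathematika \textbf{1} (1954), 73--79.

\end{thebibliography}
\end{document}
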